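# Misleading evidence across a sequenced region: the mutation rate as the number of tests under neutral variation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the likelihood paradigm, a larger sample is the recommended protection against multiple testing, because the probability of misleading evidence tends to zero at each marker. When a region is sequenced, however, a larger sample also reveals more variants. We determine the net effect for the profile composite likelihood ratio of a binary trait, at a fixed alternative and threshold $k$. Variation follows the standard neutral coalescent, with scaled mutation rate $\theta$ and arbitrary recombination.

For a growing number of independent and identically distributed families we show three things. (1) The family-wise error rate does not tend to zero, and outside a countable set of thresholds it has an explicit limit. (2) If the ratio is raised to a power no larger than an explicit constant $\gamma$, the limit is at most $1-(1-1/k)^\theta$. This bound is sharp, and no larger power gives a bound of order $1/k$. (3) The usual robust adjustment agrees with $\gamma$ for small effects, but its sandwich estimate can make the error rate uncontrollable by any fixed $k$ when variants private to one family are tested.

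For a linearized ratio, and for its average over any prior, we also prove finite-sample bounds of order $\theta/k$. These hold in arbitrary pedigrees, for variants whose frequency is bounded away from one.

## 1 Introduction

Baskurt and Strug (2016) proposed composite likelihood ratios, with the robust adjustment of Royall and Tsou (2003), as a measure of evidence for association between a SNP and a binary trait in families. To handle many SNPs they bound the family-wise error rate (FWER) by the sum of the single-SNP probabilities of misleading evidence. Each term tends to zero with the sample size. Following Strug and Hodge (2006), they therefore regard sample size as an adjustment for multiple testing.

This reasoning is correct for a fixed panel of markers. In a sequencing study the panel is not fixed. New families strengthen the evidence at known variants, but they also bring new rare variants, at which the evidence is unreliable. We ask whether the FWER then tends to zero, to one, or to something in between, and what takes the place of the number of tests.

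Under neutral variation the two effects balance exactly. The expected number of variants grows like $\theta\log m$, where $m$ is the number of founder haplotypes. With the right adjustment, the limiting FWER obeys the bound for $\theta$ independent tests.

### 1.1 Bounds on misleading evidence

Under the null hypothesis, a real likelihood ratio reaches $k$ with probability at most $1/k$. This universal bound also holds for the maximum of the ratio over an open-ended sequential trial (Ville, 1939; Robbins, 1970). For nearby hypotheses and a fixed large sample, the probability is approximated by the bump function $\Phi(-c/2-\log(k)/c)$, where $c$ is the distance between the hypotheses in standard errors (Royall, 2000).

For many dependent likelihood ratios, the general guarantee is of Bonferroni type (Strug and Hodge, 2006; Vovk and Wang, 2021). Combined with the universal bound it gives about $\theta\log(m)/k$ in our setting, which diverges. Our bounds remove the factor $\log m$. Thresholds for $P$-values in sequencing studies have been estimated numerically (Hoggart et al., 2008; Xu et al., 2014). We know of no earlier limit theorem for the evidential FWER in this setting, nor of a bound free of the sample size.

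The proofs connect two classical facts. The expected number of neutral variants carried by $j$ haplotypes is $\theta/j$ (Fu, 1995). The same weights $1/j$ appear in the identity of Spitzer (1956) for the maximum of a random walk. As a result, the error rate across sites can be bounded by the error rate of one sequential trial. Sums with these weights are known as harmonic renewal measures (Greenwood et al., 1982), and their appearance in both neutral genetics and random permutations is familiar (Arratia et al., 1992).

## 2 Methods

### 2.1 Sequenced families: definitions and notation

There are $N$ families and $n$ individuals, with binary phenotypes $Y_l$ and mean phenotype $\bar Y$. Each founder contributes two haplotypes to a set $\mathcal H$ of size $m$. Positions in the region are labelled $s\in[0,1]$.

The inheritance vector $V(s)$ determines the number $g_l(h)\in\{0,1,2\}$ of copies of the founder haplotype $h$ that individual $l$ carries at $s$. Thus $\sum_h g_l(h)=2$. A *site* is a pair $(s,A)$, where $\emptyset\ne A\subsetneq\mathcal H$ is the set of founder haplotypes with the derived allele. Its genotypes are $x_l=\sum_{h\in A}g_l(h)$.

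We use the following conditions. All processes are taken to be jointly measurable in $s$.

**A1 (neutral variation).** At each $s$, the genealogy of $\mathcal H$ is Kingman's coalescent, with pairs merging at rate one. The dependence between positions is arbitrary. Given the genealogies, sites form a Poisson process with intensity $(\theta/2)\ell_s(A)\,ds$, where $\theta>0$. Here $\ell_s(A)$ is the length of the branch whose descendants are exactly $A$, or zero if there is no such branch.

**A2 (no association).** The phenotypes and inheritance vectors are jointly independent of the genealogies and sites.

**A3 (replicated families).** All families have the same pedigree, with $d$ members, all observed. Their phenotype vectors are independent and identically distributed. Every member has $P(Y_l=1)=\pi\in(0,1)$, and the dependence within a family is arbitrary. At each $s$, inheritance is Mendelian, independent between families and independent of the phenotypes.

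Condition A3 is used only for the large-sample results. The case $d=1$ describes unrelated individuals.

The composite log-likelihood under working independence is
$$cl(\beta_0,\beta_1)=\sum_l\big\{Y_l(\beta_0+\beta_1x_l)-\log(1+e^{\beta_0+\beta_1x_l})\big\}.$$
Let $CL_p(\beta_1)=\sup_{\beta_0}e^{cl(\beta_0,\beta_1)}$. Fix an alternative $\beta\ne0$ and put
$$R(s,A)=CL_p(\beta)/CL_p(0).$$
For an adjustment $w>0$ and a threshold $k>1$, let $M$ be the number of sites with $R^w\ge k$. Then $\mathrm{FWER}=P(M\ge1)$.

Under A3, take one family and choose one of its founder haplotypes $h$ uniformly. Write $g_l=g_l(h)$ and define
$$Z=\sum_{l=1}^d\big\{\beta g_lY_l-\log(1-\pi+\pi e^{\beta g_l})\big\}.$$
This is the log evidence contributed by one founder copy of a rare allele. Let $S_j$ be the sum of $j$ independent copies of $Z$, and set
$$\nu(w,k)=\sum_{j=1}^\infty\frac1j\,P(wS_j\ge\log k).\tag{1}$$

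### 2.2 Family-wise error in large samples

Theorem 1 shows that increasing the sample size does not remove misleading evidence from a sequenced region.

**Theorem 1.** Assume A1–A3, and fix $\beta\neq0$, $w>0$ and $k>1$. Then $0<\nu(w,k)<\infty$, and the following hold as $N\to\infty$.

(a) Suppose $P(wS_j=\log k)=0$ for all $j$, which excludes only countably many $k$. Then $M$ converges in distribution to a Poisson variable with mean $\theta\nu(w,k)$. In particular,
$$\mathrm{FWER}\to1-e^{-\theta\nu(w,k)}.$$

(b) For every $k>1$,
$$0<\liminf\mathrm{FWER}\le\limsup\mathrm{FWER}\le1-e^{-\theta\nu(w,k)}.$$

All proofs are in Appendix A of the supplemental material. The limit is the same for complete linkage as for free recombination.

We now consider the choice of $w$. The variable $Z$ takes finitely many values, with $EZ<0$ and $P(Z>0)>0$ (Section A.2). Hence there is a unique $\gamma>0$ such that
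$$Ee^{\gamma Z}=1.\tag{2}$$
This is Lundberg's adjustment coefficient from ruin theory. The same equation is used to temper misspecified likelihoods (van Erven et al., 2015). If phenotypes are independent within families, the composite likelihood is a real likelihood and $\gamma=1$.

The robust adjustment of Baskurt and Strug, evaluated under no association, is $a/b$ with
$$a=\pi(1-\pi)\,E\sum_lg_l^2,\qquad b=E\Big\{\sum_lg_l(Y_l-\pi)\Big\}^2 .$$
To see this, let the $m_0$ founder haplotypes of a family carry an allele independently with probability $p$. Then $Ex_l=2p$ and $\mathrm{Cov}(x_l,x_{l'})=m_0p(1-p)E(g_lg_{l'})$. The sensitivity and variance of the profile score $\sum_l(x_l-2p)(Y_l-\pi)$ are therefore $a$ and $b$ times the same factor $m_0p(1-p)$.

**Theorem 2.** Assume A1–A3, with $\beta\ne0$.

(a) For all $w>0$ and $k>1$, we have $\nu(w,k)\le-\log(1-k^{-\gamma/w})$. Consequently, if $w\le\gamma$,
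$$\limsup_{N\to\infty}\mathrm{FWER}\le1-(1-1/k)^\theta.\tag{3}$$

(b) For every $\theta$ and $k$, the right side of (3) is the smallest bound valid for all $\pi$ and $\beta$. This is so even for unrelated individuals with $w=1$.

(c) As $k\to\infty$, $\log\nu(w,k)/\log k\to-\gamma/w$. Thus the limiting FWER is not $O(1/k)$ for any $w>\gamma$.

(d) Fix $k$, the pedigree and the phenotype distribution, and let $\beta\to0$. Then $\gamma\to a/b$. For both $w=\gamma$ and $w=a/b$,
$$\nu(w,k)\to\int_0^\infty\Phi\Big(-\frac c2-\frac{\log k}{c}\Big)\frac{2\,dc}{c}=\int_{\log k}^\infty\frac{e^{-x}}x\,dx=:E_1(\log k).\tag{4}$$

Inequality (3) is the counterpart of the universal bound for a region. At a single SNP, the relevant feature of the bump function is its height. By (4), for a region it is the area under the bump, with information $c^2$ on a logarithmic scale.

So far $w$ has been a constant. In practice $a/b$ is estimated at each SNP by
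$$\hat a/\hat b=(\hat H^{-1})_{\beta_1\beta_1}\big/(\hat H^{-1}\hat J\hat H^{-1})_{\beta_1\beta_1}.$$
Here $\hat H$ is the negative Hessian of $cl$, and $\hat J$ is the sum of outer products of the family scores. Both are evaluated at the maximum composite likelihood estimate (MCLE). We read the quotient as $+\infty$ if its denominator vanishes.

In the experiment defining $Z$, let $\rho$ be the probability of the following event: all $g_l\le1$, the carriers include both an affected and an unaffected member, and $Z>0$.

**Theorem 3.** Assume A1–A3, fix $\beta\ne0$, and let $k_N>1$ satisfy $\log k_N=o(N)$. Then
$$\liminf_{N\to\infty}P\big(\text{some site with }|A|=1\text{ has a finite MCLE and }R^{\hat a/\hat b}\ge k_N\big)\ge1-e^{-\theta\rho}.$$

When $\rho>0$, raising the threshold therefore cannot make the FWER arbitrarily small. The mechanism is the known failure of cluster-robust variances when only one cluster is exposed (Conley and Taber, 2011; MacKinnon and Webb, 2017). There is no conflict with the theorems of Baskurt and Strug, which concern a fixed allele frequency.

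### 2.3 Finite samples, arbitrary pedigrees and unknown effect size

We now drop A3 and condition on the phenotypes and inheritance vectors. The pedigrees may differ and may have been selected on their phenotypes. For $0<\bar Y<1$, put
$$z_l=\beta Y_l-\log(1-\bar Y+\bar Ye^\beta),\qquad L_\beta(s,A)=\exp\Big(w\sum_lx_lz_l\Big).$$
The adjustment $w\ge0$ may depend measurably on $\beta$, $Y$ and $V(s)$, but not on $A$. We call it *admissible* if it satisfies the sample version of (2),
$$\frac1m\sum_{h\in\mathcal H}\exp\Big(w\sum_lg_l(h)z_l\Big)\le1.\tag{5}$$

The ratio $L_\beta$ is a linearization of $R^w$. Under A3, at a site with a fixed number of founder copies and no homozygous carrier, $\sum_l x_lz_l=\log R+O(1/N)$ by Lemma 1 below.

Since $\sum_le^{z_l}=n$, the choice $w=1$ is admissible for unrelated individuals. In families with known inheritance, one can solve (5) for $w$.

If inheritance is unknown, one can use $w=1/D$, where $D$ is the largest possible value of $\sum_lg_l(h)$. Indeed, by convexity the $h$th term in (5) is then at most $1+w\sum_lg_l(h)(e^{z_l}-1)$, and these quantities sum to $m$.

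**Theorem 4.** Assume A1 and A2, condition on $(Y,V)$ with $0<\bar Y<1$, and let $w$ be admissible. Fix $0<f<1$, consider only sites with $|A|\le fm$, and put
$$c_f=1+e^{-1}\log\frac1{1-f}.$$

(a) For each $\beta$ and $k>1$, the expected number of sites with $L_\beta\ge k$ is at most
$$\frac{c_f\,\theta}{k-1}.$$

(b) Let $\Pi$ be any prior on $\beta$ that does not depend on $A$, and let $k>c_f$. The expected number of sites with $\int L_\beta\,\Pi(d\beta)\ge k$ is at most
$$\frac{4c_f\,\theta}{k-c_f}.$$

In each case, if $B$ is the stated bound, the FWER is at most $1-e^{-B}$.

We have $c_{0.05}<1.02$ and $c_{0.5}<1.26$. For large $k$, the bound in (a) is thus close to the best possible. Take unrelated individuals, $w=1$, $fm\ge1$ and $k=e^\beta/(1-\bar Y+\bar Ye^\beta)$. The sites with $|A|=1$ alone contribute $\theta\bar Y$, which is asymptotic to $\theta/k$ as $\beta\to\infty$.

## 3 Numerical illustration

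The values in this section are evaluated from the formulas above. Table 1 compares the bound for one SNP with the limiting number of misleading sites per unit of $\theta$.

**Table 1.** Height of the bump function, its area (4), and the sharp bound on $\nu(\gamma,k)$.

| $k$ | $\Phi(-\sqrt{2\log k})$ | $E_1(\log k)$ | $-\log(1-1/k)$ |
|---|---|---|---|
| 8 | 0.021 | 0.044 | 0.134 |
| 32 | 0.0042 | 0.0073 | 0.032 |
| 100 | 0.0012 | 0.0018 | 0.010 |
| 1000 | 0.00010 | 0.00013 | 0.0010 |

To compare $\gamma$ with $a/b$, consider trios of two parents and a child. We borrow three values from the simulations of Baskurt and Strug: the intercept $-2.38$, the effect $\beta=1.76$, and the parent–offspring odds ratio $2.5$. Under no association, $\pi=0.0847$ and the parent–offspring covariance is $\delta=0.00738$.

A founder haplotype reaches the child with probability $1/2$. Hence
$$\frac ab=\frac{1.5\,\pi(1-\pi)}{1.5\,\pi(1-\pi)+\delta}=0.94.$$
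With $G(w)=1-\pi+\pi e^{w\beta}$,
$$Ee^{wZ}=\frac{G(w)}{2G(1)^w}+\frac{G(w)^2+\delta(e^{w\beta}-1)^2}{2G(1)^{2w}}.$$
This equals $0.995$ at $w=0.90$ and $1.012$ at $w=a/b$. Therefore $0.90<\gamma<a/b$, and the exact robust adjustment is slightly too large for a bound of order $1/k$.

The effect of estimating the adjustment is much greater. A discordant pair of carriers gives $Z=\beta-2\log G(1)>0$. So $\rho=\pi(1-\pi)-\delta=0.070$ in Theorem 3.

## 4 Planning a sequencing study of the reading disorder locus

The Chromosome 1 locus analysed by Baskurt and Strug spans 22.3 Mb. Suppose it were sequenced and satisfied A1 with a scaled mutation rate of $10^{-3}$ per base pair, so that $\theta\approx22{,}300$.

For a small alternative, $w=\gamma$ and $k=1000$, the limiting mean number of misleading sites is about $\theta E_1(\log1000)\approx2.9$. The FWER then approaches about $0.94$ as families are added.

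By (3), the threshold $k=4.4\times10^5$ with $w\le\gamma$ keeps the limiting FWER below $0.05$. This holds for every alternative, prevalence and pedigree covered by A3.

Suppose instead that the sandwich estimate were used at all sites in the trios of Section 3. The private variants identified in the proof of Theorem 3 would number about $\theta\rho\approx1{,}560$, and in large samples each would exceed any fixed threshold.

## 5 Summary

Under the standard neutral model, sample size does not act as an adjustment for multiple testing in a sequenced region, and the growing number of variants does not drive the error rate to one either. For replicated families and a fixed alternative, the scaled mutation rate plays the role of the number of tests. The largest adjustment that preserves a bound of order $1/k$ is the root of (2), and the robust adjustment is its small-effect limit.

There are two main limitations. First, the finite-sample bounds concern the linearized ratio, and for the profile ratio itself our results are asymptotic. We do not claim that the factor 4 in Theorem 4(b) is optimal.

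Second, growing populations have more rare variants than A1 allows, and the coalescent approximation deteriorates in very large samples (Bhaskar et al., 2014). The figures in Section 4 are therefore illustrative. The proof of Theorem 4 applies to any exchangeable genealogy with the same law at each position. One replaces $\theta$ by $\max_{j\le fm}j\xi_j$, where $\xi_j$ is the expected number of sites with $j$ founder copies. This quantity may increase with the sample size.

# Supplemental Material

## A Proofs of Theorems 1–4

### A.1 Results used

**F1.** Let $T_j=\sum_{|A|=j}\ell_s(A)$. Then $ET_j=2/j$ for $1\le j<m$ (Fu, 1995). For fixed $j$, $T_j\to2/j$ in probability as $m\to\infty$ (Dahmer and Kersting, 2015).

**F2.** At any positive time, the coalescent on $\mathbb N$ almost surely has finitely many blocks, all infinite. Its restriction to $m$ labels is the $m$-coalescent (Kingman, 1982).

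**F3.** Let $u_1,\dots,u_J$ be real numbers and $\sigma$ a uniform random permutation. Then $\max_{0\le j\le J}\sum_{i\le j}u_{\sigma(i)}$ has the same law as $\sum_C(\sum_{i\in C}u_i)^+$, where $C$ runs over the cycles of $\sigma$ (Spitzer, 1956, who credits Bohnenblust).

**F4.** Let $S_j$ be a random walk with $S_0=0$ and $\sum_jP(S_j>0)/j<\infty$. Then $\sup_{j\ge0}S_j$ has the law of the sum of the points of a Poisson process on $(0,\infty)$ with intensity $\sum_{j\geq 1}P(S_j\in dx)/j$ (Spitzer, 1956).

**F5.** A nonnegative supermartingale started at $c$ reaches $k$ with probability at most $c/k$ (Ville, 1939).

Let $I_s(A)$ be an indicator determined by $(Y,V(s),A)$. Given the genealogies and $(Y,V)$, the number of sites with $I_s(A)=1$ is Poisson with mean
$$\Lambda=\frac\theta2\int_0^1\sum_A\ell_s(A)I_s(A)\,ds.$$
Write $A_j$ for a uniform $j$-subset of $\mathcal H$, independent of the data. By F1, exchangeability and A2,
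$$E(\Lambda\mid Y,V)=\theta\int_0^1\sum_{j=1}^{m-1}\frac1j\,E\{I_s(A_j)\mid Y,V\}\,ds.\tag{6}$$

### A.2 Proof of Theorem 1

We first check the stated properties of $Z$. Given the $g_l$, each summand of $Z$ has nonpositive mean by Jensen's inequality. The mean is negative for the founder who owns $h$, so $EZ<0$.

With positive probability, $h$ is passed to no child and its owner has $Y_l=1$ (if $\beta>0$) or $Y_l=0$ (if $\beta<0$). In that case $Z>0$. It follows that $\nu(w,k)>0$. Since $Z$ is bounded with negative mean, $P(S_j\ge0)$ decays exponentially, and so $\nu(w,k)<\infty$.

The next two lemmas treat rare and common sites. The third deals with linkage. For $p\in[0,1]$, define
$$D_A(p)=\sum_l\{\beta x_lY_l-\log(1-p+pe^{\beta x_l})\}.$$

**Lemma 1.** If $0<\bar Y<1$ and $|A|=j$, then for all $p\in[0,1]$,
$$|\log R-D_A(p)|\le jd\,e^{2|\beta|}\big(|p-\bar Y|+j/N\big).$$

*Proof.* With $p=e^{\beta_0}/(1+e^{\beta_0})$ we have $cl(\beta_0,\beta)-cl(\beta_0,0)=D_A(p)$. The function $cl(\cdot,0)$ is maximized at $p=\bar Y$. Let $\tilde p$ correspond to the maximizer of $cl(\cdot,\beta)$. Then
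$$D_A(\bar Y)\le\log R\le D_A(\tilde p).$$

At the latter maximizer the fitted probabilities sum to $n\bar Y$. All but at most $jd$ of them equal $\tilde p$, so $|\tilde p-\bar Y|\le jd/n=j/N$. Finally, $D_A$ has at most $jd$ nonzero terms, each with derivative at most $e^{2|\beta|}$ in absolute value. ∎

**Lemma 2.** There is a constant $C$, depending only on $\beta$, $\pi$ and the pedigree, such that for $m\ge4$ and $1\le j<m$,
$$P\{R(s,A_j)\ge1\}\le C/\min(j,m-j).$$

*Proof.* Put
$$v=\bar Y(1-\bar Y),\qquad W=\sum_l(x_l-\bar x)^2,\qquad U=\sum_l(Y_l-\bar Y)x_l=\sum_l(Y_l-\pi)(x_l-\bar x).$$
Let $t=\mathrm{sign}(\beta)\min(|\beta|,1)/2$, and suppose $v>0$. The numbers $\mu_l=\bar Y+tv(x_l-\bar x)$ lie in $[0,1]$ and sum to $n\bar Y$.

Let $\mathsf H$ be the binary entropy. The inequality $\log(1+e^\eta)\ge\mu\eta+\mathsf H(\mu)$ gives, for every $\beta_0$,
$$cl(\beta_0,\beta)\le\beta U-\beta tvW-\sum_l\mathsf H(\mu_l).$$
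Also $\log CL_p(0)=-n\mathsf H(\bar Y)$. Bounding the Kullback–Leibler divergence between Bernoulli laws by the chi-squared divergence,
$$n\mathsf H(\bar Y)-\sum_l\mathsf H(\mu_l)=\sum_l\mathrm{KL}(\mu_l,\bar Y)\le\sum_l(\mu_l-\bar Y)^2/v=t^2vW.$$
Since $\beta t\ge2t^2$, we obtain
$$\log R\le\beta U-t^2vW.\tag{7}$$

Next we bound $W$ from below. It is at least the centred sum of squares among the $m/2$ founders,
$$W_0=j+2K-2j^2/m,$$
where $K$ counts founders with both haplotypes in $A_j$. Replacing $A_j$ by its complement leaves $W_0$ unchanged. In studying $W_0$ we may therefore assume $j=u:=\min(j,m-j)$.

The indicators that make up $K$ have nonpositive covariances, so $\mathrm{Var}\,K\le EK=j(j-1)/\{2(m-1)\}$. Hence
$$EW_0=\frac{j(m-j)(m-2)}{m(m-1)}\ge\frac u3,\qquad\mathrm{Var}\,W_0\le2u.$$
Chebyshev's inequality gives $P(W<u/6)\le72/u$. It also gives $P\{v<\pi(1-\pi)/2\}=O(1/N)=O(1/u)$.

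Given the genotypes, $U$ has mean zero and variance at most $dW/4$, because families are independent. So the conditional probability that $\beta U\ge t^2\pi(1-\pi)W/2$ is $O(1/W)$. Combining these three bounds with (7) proves the lemma. ∎

**Lemma 3.** Fix $j$, and let $I_s(A)$ be the same function of $(Y,V(s),A)$ for all $s$. Suppose that, for a uniform pair $(A,A')$ of disjoint $j$-subsets,
$$EI_s(A)\to q\quad\text{and}\quad E\{I_s(A)I_s(A')\}\to q^2.$$
Then the contribution to $\Lambda$ of the sets of size $j$ converges to $\theta q/j$ in $L^1$.

*Proof.* Fix $s$ and put $\Gamma=\sum_{|A|=j}\ell_s(A)I_s(A)$. By exchangeability we may draw the tree first, and then assign $\mathcal H$ to its leaves by an independent uniform permutation.

Distinct branches with $j$ descendants have disjoint descendant sets. Given the tree, their indicators therefore have a common mean $q_N\to q$ and a common pairwise covariance $\epsilon_N\to0$, neither depending on the tree. Let $\ell^*$ be the greatest length of such a branch. Then
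$$E(\Gamma\mid\text{tree})=q_NT_j,\qquad\mathrm{Var}(\Gamma\mid\text{tree})\le\ell^*T_j+|\epsilon_N|T_j^2.$$

For any $\varepsilon>0$, F2 shows that with probability tending to one, every lineage at time $\varepsilon$ has more than $j$ descendants. On that event $\ell^*\le\varepsilon$. Together with F1, this gives $\Gamma\to2q/j$ in probability.

Since $\Gamma\ge0$ and $E\Gamma=2q_N/j\to2q/j$, the convergence holds in $L^1$. The law of $\Gamma$ does not depend on $s$, so integrating over $s$ preserves $L^1$ convergence. ∎

Now let $I_s(A)$ indicate $R^w\ge k$, with $k$ as in part (a). For fixed $j$, the $2j$ haplotypes in $A\cup A'$ lie in different families with probability tending to one. Given this event, $D_A(\pi)$ and $D_{A'}(\pi)$ are independent copies of $S_j$. Since $\bar Y\to\pi$ in probability, Lemma 1 shows that Lemma 3 applies with $q=P(wS_j\ge\log k)$.

By (6) and Lemma 2, the expected contribution to $\Lambda$ of sets larger than $J$ is at most
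$$\theta C\sum_{J<j<m}\frac1j\Big(\frac1j+\frac1{m-j}\Big)\le\theta C\Big(\frac1J+\frac{2(1+\log m)}m\Big).$$
Letting $N\to\infty$ and then $J\to\infty$, we get $\Lambda\to\theta\nu(w,k)$ in $L^1$. As $M$ is conditionally Poisson with mean $\Lambda$, part (a) follows.

For (b), apply (a) at nonexceptional thresholds $k'$ and $k''$ with $1<k'<k<k''$. The FWER is monotone in the threshold, $\nu(w,k'')>0$, and $\nu(w,k')\downarrow\nu(w,k)$ as $k'\uparrow k$. ∎

### A.3 Proof of Theorem 2

(a) Put $x=(\log k)/w$. The Poisson process in F4 has no point in $[x,\infty)$ with probability $e^{-\nu(w,k)}$. It has no such point whenever the sum of its points is below $x$. Applying F5 to the martingale $e^{\gamma S_j}$,
$$e^{-\nu(w,k)}\ge P\big(\sup_jS_j<x\big)\ge1-e^{-\gamma x}=1-k^{-\gamma/w}.$$
Theorem 1(b) now gives (3).

(b) Take $d=1$, so that $\gamma=1$, and let $w=1$ and $\pi<1/k$. For large $\beta$ there is a nonexceptional $k''$ with
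$$k<k''<e^\beta/(1-\pi+\pi e^\beta).$$
If all $j$ carriers are affected, then $S_j\ge\log k''$. Hence $\nu(1,k'')\ge\sum_j\pi^j/j=-\log(1-\pi)$. By Theorem 1(a) and monotonicity, $\liminf\mathrm{FWER}\ge1-(1-\pi)^\theta$ at the threshold $k$. Let $\pi\uparrow1/k$.

(c) The upper bound follows from (a). For the lower bound, let $\tilde P$ be the law under which each increment is tilted by $e^{\gamma Z}$. Its mean $\tilde\mu=E(Ze^{\gamma Z})$ is positive by strict convexity, and its variance is positive.

With $x=(\log k)/w$ and $j=\lceil x/\tilde\mu\rceil$,
$$\nu(w,k)\ge\frac1jP(S_j\ge x)\ge\frac1j\,e^{-\gamma(x+\sqrt x)}\,\tilde P(x\le S_j\le x+\sqrt x).$$
The last probability has a positive limit as $x\to\infty$, by the central limit theorem. This proves (c).

(d) Uniformly over the finitely many outcomes,
$$Z=\beta\sum_lg_l(Y_l-\pi)-\tfrac12\beta^2\pi(1-\pi)\sum_lg_l^2+O(|\beta|^3).$$
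We have $b>0$, because the owner is the only carrier with positive probability. For fixed $w$,
$$Ee^{wZ}=1+\tfrac12\beta^2w(wb-a)+O(|\beta|^3).$$
Taking $w$ on either side of $a/b$ shows that $\gamma\to a/b$.

Now let $w\to a/b$ and put $\tau=a^2\beta^2/b$. The variable $wZ$ is $O(\sqrt\tau)$, with mean $-\tfrac12\tau(1+o(1))$ and variance $\tau(1+o(1))$. With $j(t)=\lceil t/\tau\rceil$,
$$\nu(w,k)=\int_0^\infty\frac{P(wS_{j(t)}\ge\log k)}{\tau j(t)}\,dt.$$
By the Lindeberg theorem, the integrand tends to $t^{-1}\Phi(-\sqrt t/2-\log(k)/\sqrt t)$. For small $\beta$, Chebyshev's inequality bounds it by $2/(\log k+t/3)^2$. Dominated convergence and the substitution $t=c^2$ give the limit in (4).

To evaluate it, let $\varphi_t$ be the $N(-t/2,t)$ density. For $x>0$, the function $t\mapsto(x/t)\varphi_t(x)$ is the first-passage density at level $x$ of Brownian motion with drift $-1/2$. Its total mass is $e^{-x}$. Hence
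$$\int_0^\infty\frac{dt}t\int_{\log k}^\infty\varphi_t(x)\,dx=\int_{\log k}^\infty\frac{e^{-x}}x\,dx.\qquad∎$$

### A.4 Proof of Theorem 3

Call a site $(s,\{h\})$ *marked* if $h$ and its family satisfy the event defining $\rho$. Two random haplotypes lie in different families with probability tending to one. By Lemma 3 with $j=1$, the number of marked sites converges to a Poisson variable with mean $\theta\rho$. It suffices to show that, with probability tending to one, every marked site has a finite MCLE and exceeds the threshold.

Let $z_*$ be the smallest positive value of $Z$. By Lemma 1, $\log R\ge z_*/2$ at all marked sites once $N$ is large and $\bar Y$ is close enough to $\pi$. We work on this event.

At a marked site the genotypes are 0 or 1. Reparametrize linearly by the two logits $\eta_0=\beta_0$ and $\eta_1=\beta_0+\beta_1$. This changes neither the model-based nor the sandwich variance of $\hat\beta_1=\hat\eta_1-\hat\eta_0$.

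Let $n_0\ge(N-1)d$ and $n_1\le d$ be the numbers of noncarriers and carriers, and let $\hat p_0,\hat p_1$ be the proportions affected. We have $0<\hat p_1<1$, and $\hat p_0$ is close to $\pi$. So the MCLE is finite. With $v_i=\hat p_i(1-\hat p_i)$, we have $\hat H=\mathrm{diag}(n_0v_0,n_1v_1)$. The model-based variance is therefore
$$\frac1{n_0v_0}+\frac1{n_1v_1}\ge\frac4d.$$

All carriers belong to one family, and their residuals sum to zero at the MCLE. Hence every family has score zero for $\eta_1$. Each family's score for $\eta_0$ is at most $d$ in absolute value. The sandwich variance is thus at most $Nd^2/(n_0v_0)^2=O(1/N)$.

It follows that $\hat a/\hat b\ge cN$ at all marked sites, for a constant $c>0$. Then $(\hat a/\hat b)\log R\ge cNz_*/2\ge\log k_N$ for large $N$. ∎

### A.5 Proof of Theorem 4

Fix $s$, $Y$ and $V$. Let $J=\lfloor fm\rfloor$, which we may assume is at least 1. Put $r_h=\exp\{w\sum_lg_l(h)z_l\}$. Then $L_\beta(s,A)=\prod_{h\in A}r_h$, and $\sum_hr_h\le m$ by (5).

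Order $\mathcal H$ uniformly at random and let $A_j$ consist of its first $j$ elements. Define
$$X_0=1,\qquad X_j=\int L_\beta(s,A_j)\,\Pi(d\beta),\qquad\nu_J=\sum_{j=1}^J\frac1jP(X_j\ge k),$$
where $\Pi$ is a point mass in part (a). By (6), it suffices to bound $\nu_J$. The statement about the FWER then follows from Jensen's inequality, $Ee^{-\Lambda}\ge e^{-E\Lambda}$.

Because sampling is without replacement, $X_j$ need not be a supermartingale. The next lemma uses the fact that its drift can be positive only when the product is small.

**Lemma 4.** For every $x>0$, $P(\max_{j\le J}X_j\ge x)\le c_f/x$.

*Proof.* First let $\Pi$ be a point mass. For $1\le j<J$, let $\bar r$ be the mean of $r_h$ over $A_j$. The mean of the remaining values is at most $(m-j\bar r)/(m-j)$, so
$$E(X_{j+1}-X_j\mid A_1,\dots,A_j)\le X_j\,\frac{j(1-\bar r)}{m-j}.$$
If $\bar r\ge1$, this is nonpositive. Otherwise put $u=j(1-\bar r)$. The arithmetic–geometric mean inequality gives $X_j\le\bar r^{\,j}\le e^{-u}$, and $ue^{-u}\le e^{-1}$.

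In both cases the drift is at most $e^{-1}/(m-j)$, and the same holds for $j=0$. This bound does not involve $\beta$, so it holds for any $\Pi$. Hence
$$X_j+e^{-1}\sum_{i=j}^{J-1}\frac1{m-i},\qquad0\le j\le J,$$
is a nonnegative supermartingale. Its initial value is at most $1+e^{-1}\log\{m/(m-J)\}\le c_f$. Apply F5. ∎

*Proof of (a).* Take a uniform $J$-subset of $\mathcal H$ and a uniform permutation of it. A given $j$-subset of $\mathcal H$, with $j\le J$, is the set of elements of a cycle with probability $1/\{j\binom mj\}$. So $\nu_J$ is the expected number of cycles $C$ with $\sum_{h\in C}\log r_h\ge\log k$.

If there are at least $i$ such cycles, then $\sum_C(\sum_{h\in C}\log r_h)^+\ge i\log k$. By F3, applied conditionally on the subset, and Lemma 4,
$$\nu_J\le\sum_{i\ge1}P\big(\max_{j\le J}X_j\ge k^i\big)\le\frac{c_f}{k-1}.\qquad∎$$

For a mixture, $\log X_j$ is not a sum over haplotypes and F3 does not apply. We use a second moment argument. It rests on the following known inequality, which follows from the spectrum in Diaconis and Shahshahani (1987). Its analogue for independent summands is due to Dembo et al. (2001). We include a short proof.

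**Lemma 5.** For $1\le j\le i<m$ and any function $\phi$ on $i$-subsets,
$$\mathrm{Var}\,E\{\phi(A_i)\mid A_j\}\le(j/i)\,\mathrm{Var}\,\phi(A_i).$$

*Proof.* By iteration it is enough to treat $j=i-1$. Let $\mathcal D\phi(B)$ be the mean of $\phi(B\cup\{h\})$ over $h\notin B$, and take adjoints with respect to the uniform laws. Then $\mathcal D^*\mathcal D$ is the symmetric Markov kernel that deletes a uniform element and adds a uniform element from outside the remaining set.

Consider two $i$-subsets that differ by one exchange. With probability $1/i$, delete the differing elements and add the same element to both sets, so that they coincide. Otherwise delete a common element, and couple the additions by the transposition of the two differing elements. The sets then still differ by at most one exchange.

The kernel therefore multiplies Lipschitz constants, for the exchange distance, by at most $1-1/i$. Every eigenvalue with a nonconstant eigenfunction is thus at most $1-1/i$. This gives $\mathrm{Var}(\mathcal D\phi)\le(1-1/i)\mathrm{Var}\,\phi$. ∎

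*Proof of (b).* Let $I_j$ indicate $X_j\ge k$. Put $Q=\sum_{j=1}^JI_j/j$ and $\alpha_j=(EI_j/j)^{1/2}$, so that $EQ=\nu_J=\sum_j\alpha_j^2$.

Each $I_j$ is a function of the set $A_j$ alone. Lemma 5 and the Cauchy–Schwarz inequality give $\mathrm{Cov}(I_i,I_j)\le(j/i)^{1/2}(EI_i\,EI_j)^{1/2}$ for $j\le i$. Hence
$$\mathrm{Var}\,Q\le\sum_{i,j}\frac{\alpha_i\alpha_j}{\max(i,j)}\le\sum_j\alpha_j^2\sum_{i\ge1}\frac{(j/i)^{1/2}}{\max(i,j)}\le4\nu_J .$$
The last two steps are the classical Hardy–Hilbert argument. The first uses $2\alpha_i\alpha_j\le\alpha_j^2(j/i)^{1/2}+\alpha_i^2(i/j)^{1/2}$. The second bounds the inner sum by $\int_0^\infty t^{-1/2}\max(t,1)^{-1}dt=4$.

If $\nu_J>0$, Lemma 4 and the second moment inequality give
$$\frac{c_f}k\ge P(Q>0)\ge\frac{(EQ)^2}{EQ^2}\ge\frac{\nu_J}{\nu_J+4}.$$
Therefore $\nu_J\le4c_f/(k-c_f)$. ∎
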